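# Distances or projections: how many univariate tests does a multivariate two-sample test need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-sample test for $d$-dimensional data can be assembled from $K$ univariate tests by mapping the observations to the line, using either random projections or distances to centre points. Both approaches are consistent, but consistency does not say how large $K$ should be or which approach is better. This paper answers both questions in fixed dimension, up to logarithmic factors. Revealing a difference of size $\varepsilon$ in Wasserstein distance takes $\varepsilon^{-(d-1)}$ projections, but only $\varepsilon^{-(d-1)/2}$ distances to random centres, and no family of regular analytic maps improves on distances. The minimax separation rates over Sobolev balls are then determined for every sample size $n$ and every $K$. They are attained by a combination of exact univariate Laplacian MMD statistics that is computed in $\mathcal O(Kn\log n)$ time. The square root comes from the Stein–Tomas restriction theorem.

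**Keywords** Two-sample testing · MMD · Random projections · Minimax rates · Fourier restriction

## 1 Introduction

Comparing two samples is much cheaper on the line than in $\mathbb R^d$, because univariate data can be sorted. Bodenham and Kawahara (2023) showed that, for the Laplacian kernel, the maximum mean discrepancy (MMD) statistic of Gretton et al. (2012) can be computed exactly from one sort and a linear-time recursion. For multivariate data they map the observations to the line $K$ times and combine the univariate results. The maps are either random projections $x\mapsto u\cdot x$, as in Huang and Huo (2017), or distances $x\mapsto|x-z|$ to centre points, as in Heller and Heller (2016). Their choice of $K$, and their preference for projections, rest on simulations.

The available theory does not separate the two approaches. A single random projection gives a consistent test under moment conditions (Cuesta-Albertos et al. 2006), and so does a single random centre (Heller and Heller 2016). Quantitative Cramér–Wold theorems (Bonnotte 2013; Bobkov and Götze 2024) use all directions at once. The number of projections needed to tell two finite sets apart has also been studied (Dym et al. 2025; Lester and Sørensen 2026), but injectivity does not give statistical power. In optimal transport, Kolouri et al. (2019) proposed nonlinear maps, including distances, with the aim of reducing the number of slices. To our knowledge, the saving that such maps can offer has not been determined.

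In this paper we show that distances need only the *square root* of the number of maps that projections need, and that this is the largest saving available to regular analytic maps. Table 1 summarises the results, which are stated precisely in Theorems 12 and 13.

**Table 1** Results in dimension $d\ge2$, with matching upper and lower bounds up to logarithmic factors

| Maps | Number needed to reveal Wasserstein distance $\varepsilon$ | $L^2$ separation rate for Sobolev smoothness $s$ |
|---|---|---|
| Projections | $\varepsilon^{-(d-1)}$ | $K^{-\frac{s}{d-1}}+n^{-\frac{2s}{4s+d}}$ |
| Distances | $\varepsilon^{-(d-1)/2}$ | $K^{-\frac{2s}{d-1}}+(n^2K)^{-\frac{s}{4s+2d-1}}+n^{-\frac{2s}{4s+d}}$ |
| Best regular maps | as for distances | as for distances |

The term $n^{-2s/(4s+d)}$ is the usual minimax rate (Ingster 1987; Li and Yuan 2024). Fast tests that attain it by other means are known (Choi and Kim 2024; Choi et al. 2026). The remaining terms are the price of reducing the problem to $K$ univariate comparisons.

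The reason for the square root is geometric. A plane wave of frequency $\lambda$ is visible only to projections within angle $1/\lambda$ of its direction. This gives the count $\lambda^{d-1}$ familiar in tomography (Logan 1975; Natterer 1986). The distribution of distances to $z$, on the other hand, determines what a listener at $z$ would hear if the difference of the two distributions were released as a sound wave. Diffraction prevents the energy of this wave, integrated over time, from concentrating on a set of volume much less than $\lambda^{-(d-1)/2}$.

Section 2 gives the definitions. Section 3 describes the proposed test and bounds its power. Section 4 proves the lower bounds, and Sect. 5 combines the two.

## 2 Background

Fix $d\ge2$, $s>0$ and $\alpha\in(0,1/4]$. Let $B$ be the closed unit ball of $\mathbb R^d$, with volume $|B|$, and let $\mathcal S^{d-1}$ be the unit sphere. Constants $c,C>0$ may change from line to line. They depend only on $d,s,\alpha$ and the parameters $A,M$ introduced below. We write

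$$\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx,\qquad \|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$

The image of a signed measure $f$ under a map $\phi$ is $\phi_\#f$, the total variation norm is $\|\cdot\|_1$, and $W_1$ is the Wasserstein distance.

Let $P,Q$ be distributions on $B$, with independent samples $\mathbf x,\mathbf y$ of size $n\ge2$ each. For a positive definite kernel $k$, the unbiased MMD statistic is

$$\mathrm{MMD}^2(\mathbf x,\mathbf y)=\frac1{n(n-1)}\sum_{i\ne j}\big[k(x_i,x_j)+k(y_i,y_j)\big]-\frac2{n^2}\sum_{i,j}k(x_i,y_j).\tag{1}$$

We use kernels $k(x,y)=h(\phi(x)-\phi(y))$, where $\phi:\mathbb R^d\to\mathbb R$ and $\hat h>0$. The mean of Eq. (1) is then

$$D(\phi)=\frac1{2\pi}\int\big|\widehat{\phi_\#(P-Q)}(\omega)\big|^2\,\hat h(\omega)\,d\omega .$$

By the Cauchy–Schwarz inequality, every $a\in C_c^\infty(\mathbb R)$ satisfies

$$\Big|\int a\circ\phi\;d(P-Q)\Big|^2\le D(\phi)\cdot\frac1{2\pi}\int\frac{|\hat a(\omega)|^2}{\hat h(\omega)}\,d\omega.\tag{2}$$

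### 2.1 Maps to the line

A *random projection* is $x\mapsto u\cdot x$ with $u$ uniform on $\mathcal S^{d-1}$. A *random distance* is $\phi_z(x)=|x-z|$ with $z\sim\mathrm N(0,I_d)$.

The lower bounds cover a larger class. Given $A\ge1$, call $\phi$ *regular* if it is $A$-Lipschitz and there is a 1-Lipschitz function $\rho:B\to[0,1]$ with $\int_B\rho^{1-d}\le A$ such that, whenever $\rho(x)>0$:

- $|\nabla\phi(x)|\ge1/A$;
- $\phi$ extends holomorphically to the complex ball of radius $\rho(x)$ about $x$, and its Hessian there has operator norm at most $A/\rho(x)$.

For $A$ large enough, which we assume, all projections are regular with $\rho=1$, and all distances are regular with $\rho(x)=\min\{1,|x-z|/4\}$. For a suitable $A$, the class also contains any given Mahalanobis distance, and any given analytic function without critical points near $B$.

Throughout, we put

$$\gamma=d-1\ \text{ for projections},\qquad \gamma=\frac{d-1}2\ \text{ for distances and for regular maps}.$$

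### 2.2 Marginal tests

Fix $M\ge2|B|^{-1/2}$. Let $\mathcal P$ be the set of pairs of densities $(p,q)$ supported in $B$ with $\|p\|_2,\|q\|_2\le M$ and $\|p-q\|_{H^s}\le1$.

We must say what it means for a test to rely on $K$ univariate comparisons. It is not enough to require that it see only the values $\phi_i(x_j)$ and $\phi_i(y_j)$, since for $K>d$ these typically determine the observations. Instead, call a test *marginal* if, conditionally on the maps, it rejects with probability at most $\alpha$ for every $(p,q)\in\mathcal P$ with

$$\sum_{i=1}^K\|(\phi_i)_\#(p-q)\|_1\le n^{-2}.\tag{3}$$

Apart from this requirement, the test may use the data in any way.

For example, take any valid univariate $p$-values and combine them by a rule that is valid under arbitrary dependence, such as that of Hommel (1983). Under Eq. (3), maximal coupling makes all $K$ univariate null hypotheses exactly true, while changing the mapped data with probability at most $1/n$. At nominal level $\alpha-1/n$, this test is therefore marginal.

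For a class $\mathcal F$ of maps, let $\varepsilon^*_{n,K}(\mathcal F)$ be the infimum of those $\varepsilon$ for which the following is possible. One chooses a law for $(\phi_1,\dots,\phi_K)\in\mathcal F^K$, independent of the data, and a marginal test. The power, averaged over the maps, must be at least $1-\alpha$ for every $(p,q)\in\mathcal P$ with $\|p-q\|_2\ge\varepsilon$. Deterministic and dependent designs are allowed.

### 2.3 Two facts from Fourier analysis

The first fact concerns the wave equation (Evans 2010, Sect. 2.4). The operator $\cos(t\sqrt{-\Delta})$, with Fourier multiplier $\cos(t|\xi|)$, is convolution with a distribution supported in $\{|x|\le t\}$. On $\{|x|<t\}$ this distribution is a constant multiple of $t(t^2-|x|^2)^{-(d+1)/2}$, the constant being zero for odd $d$.

The second is the Stein–Tomas theorem (Tomas 1975; Stein 1993, Chap. IX). With $r=(d+1)/(d-1)$,

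$$\Big\|\int_{\mathcal S^{d-1}}e^{iz\cdot u}F(u)\,du\Big\|_{L^{2r}(\mathbb R^d,\,dz)}\le C\|F\|_{L^2(\mathcal S^{d-1})}.\tag{4}$$

## 3 Proposed test

Averaging over maps gives too much weight to low frequencies. We correct this with a filter, as in tomography and kernel slicing (Natterer 1986; Hertrich 2024), and build the filter from Laplacian kernels. Define $\kappa$ by

$$\hat\kappa(\omega)=\frac{\omega^{2d}}{\prod_{j=1}^{d+1}(\omega^2+j^2)}.$$

By partial fractions, $\kappa$ is a linear combination of $e^{-|t|},\dots,e^{-(d+1)|t|}$. Its moments of order less than $2d$ vanish. For a power of two $\lambda\ge1$, let

$$h(t)=e^{-|t|}+\sum_{\mu=1,2,4,\dots,\lambda}\mu^d\kappa(\mu t).\tag{5}$$

Every term has a nonnegative Fourier transform. Keep the first term when $|\omega|\le1$, a term with $1\le|\omega|/\mu\le2$ when $1\le|\omega|\le2\lambda$, and the last term otherwise. This gives the first of the bounds

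$$\frac1{\hat h(\omega)}\le C\big[(1+|\omega|)^{1-d}+\lambda^{-d-1}\omega^2\big],\qquad \omega^2\hat h(\omega)\le C\lambda^{d+1}.\tag{6}$$

The second holds because $\omega^2\hat\kappa(\omega)\le1$.

The test statistic $T$ is Eq. (1) with the kernel

$$\bar k(x,y)=\frac1K\sum_{i=1}^Kh(\phi_i(x)-\phi_i(y)).$$

Its mean given the maps is $\bar D=K^{-1}\sum_iD(\phi_i)$.

**Algorithm 1** Computing $T$

```
Input: samples x, y; number of maps K; frequency λ
1: Expand Eq. (5) as h(t) = Σ_j a_j exp(−β_j |t|), and set T = 0
2: for i = 1 to K do
3:     Draw an independent random distance (or projection) φ_i
4:     Sort φ_i(x) and φ_i(y)
5:     T = T + Σ_j a_j · euMMD(φ_i(x), φ_i(y), β_j) / K
6: end for
Output: T
```

Here `euMMD` is the exact algorithm of Bodenham and Kawahara (2023), which takes linear time on sorted data. There are $\mathcal O(\log 2\lambda)$ terms in line 1, so the total cost is $\mathcal O(Kn\log n)$ when $\lambda\le n$.

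### 3.1 The signal

Fix a radial Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, such that $\hat\varphi(\xi)=1$ for $|\xi|\le1$ and $\hat\varphi(\xi)=0$ for $|\xi|\ge2$. Put $\varphi_\lambda=\lambda^d\varphi(\lambda\,\cdot)$ and $f_\lambda=\varphi_\lambda*(P-Q)$. No densities are assumed in this subsection. For every $N$,

$$|f_\lambda(x)|\le C_N(\lambda|x|)^{-N}\qquad\text{for }|x|\ge2.\tag{7}$$

Define the wave started from $f_\lambda$, and the energy received at $z$, by

$$v(t,\cdot)=\cos(t\sqrt{-\Delta})f_\lambda,\qquad U(z)=\int_1^2v(t,z)^2\,dt .$$

The first step is to show that the univariate MMD detects this energy.

**Lemma 1** *If $|z|\le4$, then $U(z)\le CD(\phi_z)$.*

*Proof* Take a real $b\in L^2[1,2]$ of norm one. Define $G_0$ by $\hat G_0(\xi)=\int_1^2b(t)\cos(t|\xi|)\,dt$, and let $G=\varphi_\lambda*G_0$. Then $G(x)=a(|x|)$ for a smooth even function $a$, and

$$\int_1^2b(t)v(t,z)\,dt=\int a(|x-z|)\,d(P-Q)(x).\tag{8}$$

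Put $\sigma=(d-1)/2$. Polar coordinates and the univariate Plancherel theorem give

$$\|G\|_{H^{-\sigma}}\le\|G_0\|_{H^{-\sigma}}\le C,\qquad \|G\|_{H^1}^2\le C\lambda^{d+1}.$$

By Sect. 2.3, $G_0$ and its gradient are bounded on $\{|x|\le3/4\}$. Split $G_0$ with a smooth cutoff supported in this ball and equal to one on $\{|x|\le5/8\}$. On $\{|x|\le1/2\}$, the outer part contributes to $G$ only through $\varphi_\lambda$ on $\{|x|\ge1/8\}$, where all its derivatives are bounded in $L^2$ uniformly in $\lambda$. Hence $|a|+|a'|\le C$ on $[-1/2,1/2]$.

Choose $\eta_0\in C_c^\infty(-1/2,1/2)$ and $\eta_1\in C_c^\infty(1/4,6)$ with $\eta_0+\eta_1=1$ on $[0,5]$. Then

$$\|\eta_0a\|_{H^1(\mathbb R)}\le C,\qquad\|\eta_1a\|_{H^1(\mathbb R)}^2\le C\lambda^{d+1}.$$

The map $\zeta\mapsto\eta_1(|x|)|x|^{1-d}\zeta(|x|)$ is bounded from $H^j(\mathbb R)$ to $H^j(\mathbb R^d)$ for integers $j\ge0$, and so for $j=\sigma$ by interpolation. Pairing with $G$ in polar coordinates gives $\|\eta_1a\|_{H^{-\sigma}(\mathbb R)}\le C$.

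Since $|x-z|\le5$ on $B$, we may replace $a$ by $(\eta_0+\eta_1)a$ in Eq. (8). Equations (2) and (6) bound the square of the right-hand side by $CD(\phi_z)$. Taking the supremum over $b$ proves the lemma. □

Next, the energy is large on average and cannot be too concentrated. The second bound below is a standard way of using Eq. (4); compare Christ (1985).

**Lemma 2** *There is a constant $C_0$ such that, if $\|f_\lambda\|_2\ge C_0\lambda^{-s}$, then*

$$\int_{|z|\le4}U\ge c\|f_\lambda\|_2^2,\qquad\int_{\mathbb R^d}U^r\le C\lambda\|f_\lambda\|_2^{2r}.$$

*Proof* The function $\omega\mapsto\int_1^2\cos^2(t\omega)\,dt$ is positive and continuous, and tends to $1/2$. By Plancherel's theorem, $\int_{\mathbb R^d}U\ge c\|f_\lambda\|_2^2$. For $|z|>4$ and $t\le2$, the value $v(t,z)$ depends only on $f_\lambda$ outside the ball of radius 2. Equation (7) therefore gives $\int_{|z|>4}U\le C\lambda^{-2s}$, and the first bound follows.

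For the second, let $E_\omega(z)=\int_{\mathcal S^{d-1}}e^{i\omega z\cdot u}\hat f_\lambda(\omega u)\,du$. Then

$$v(t,z)=(2\pi)^{-d}\int_0^{2\lambda}\cos(t\omega)\,\omega^{d-1}E_\omega(z)\,d\omega .$$

Apply Plancherel's theorem in $t$, Minkowski's inequality, and Eq. (4) after rescaling $z$:

$$\|U\|_r\le C\int_0^{2\lambda}\omega^{2d-2}\|E_\omega\|_{2r}^2\,d\omega\le C\int_0^{2\lambda}\omega^{2d-2-d/r}\int_{\mathcal S^{d-1}}|\hat f_\lambda(\omega u)|^2\,du\,d\omega .$$

Since $d-1-d/r=1/r$, this is at most $C\lambda^{1/r}\|f_\lambda\|_2^2$. □

These lemmas lead to the key estimate.

**Proposition 3** *Let $\phi_1,\dots,\phi_K$ be independent random distances or independent random projections. If $\|f_\lambda\|_2\ge C_0\lambda^{-s}$, then*

$$\Pr\big(\bar D\ge c\|f_\lambda\|_2^2\big)\ge1-\exp(-cK\lambda^{-\gamma}).$$

*Proof* By the multiplicative Chernoff bound, it suffices to find a function $Z$ of one random map such that

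$$D(\phi)\ge cZ\|f_\lambda\|_2^2,\qquad \mathrm EZ\ge c,\qquad 0\le Z\le C\lambda^\gamma.\tag{9}$$

For distances, let $Y=\mathbf 1_{\{|z|\le4\}}U(z)/\|f_\lambda\|_2^2$. The Gaussian density is bounded above and below on $\{|z|\le4\}$, so Lemma 2 gives $\mathrm EY\ge c_1>0$ and $\mathrm EY^r\le C\lambda$. Thus

$$\mathrm E\min\{Y,b\}\ge c_1-C\lambda b^{1-r}.$$

Since $1/(r-1)=(d-1)/2$, the right-hand side is at least $c_1/2$ when $b$ is a large multiple of $\lambda^{(d-1)/2}$. By Lemma 1, $Z=\min\{Y,b\}$ satisfies Eq. (9).

For projections, let

$$Z=\|f_\lambda\|_2^{-2}\int_0^{2\lambda}|\hat f_\lambda(\omega u)|^2\omega^{d-1}\,d\omega .$$

The first property in Eq. (9) follows from Eq. (6), and the second from polar coordinates. For the third, use Plancherel's theorem and the Cauchy–Schwarz inequality on the hyperplanes orthogonal to $u$:

$$\int|\hat f_\lambda(\omega u)|^2\,d\omega\le C\int(1+|x|)^df_\lambda(x)^2\,dx\le C\|f_\lambda\|_2^2.$$

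The last step uses Eq. (7) and the hypothesis. □

**Remark 4** The two families give the same lower bound for the average signal. They differ in how it is distributed: a projection may carry $\lambda^{d-1}$ times its share, while a constant fraction of the signal for distances survives truncation at $\lambda^{(d-1)/2}$ times its share.

### 3.2 The variance

The fluctuations of $T$ are controlled by

$$V=\lambda^d+\sup_{x\in B}\int_B\bar k(x,y)^2\,dy,$$

which depends only on the maps.

**Lemma 5** *For independent random distances or projections, with probability at least $1-\alpha/3$,*

$$V\le C\big(\lambda^d+K^{-1}\lambda^{2d-1}\log2\lambda\big).$$

*Proof* Fix distinct $x,y\in B$ and let $\eta=(\phi(x)-\phi(y))/|x-y|$. We claim that on $[-1/2,1/2]$ the variable $\eta$ has a density whose derivatives of order at most $2d$ are bounded uniformly in $x,y$.

For projections the density is a multiple of $(1-\eta^2)^{(d-3)/2}$. For distances, put $a=|x-y|/2$ and $e=(y-x)/(2a)$, and use the coordinates

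$$z=\frac{x+y}2+t\eta\,e+\varrho\,e',\qquad \varrho^2=(t^2-a^2)(1-\eta^2),$$

where $t\ge a$ and $e'$ is a unit vector orthogonal to $e$. Then $|x-z|=t+a\eta$ and $|y-z|=t-a\eta$, and the volume element is $\varrho^{d-3}(t^2-a^2\eta^2)\,dt\,d\eta\,de'$. After multiplication by the Gaussian density, its $\eta$-derivatives of order at most $2d$ are bounded on $[-1/2,1/2]$ by $Ct^2(t^2-a^2)^{(d-3)/2}e^{-ct^2}$. The integral of this over $t\ge a$ is bounded uniformly in $a\le1$, which proves the claim.

Expand the density about zero to order $2d-1$. The vanishing moments and exponential decay of $\kappa$ give

$$\big|\mathrm E\,\kappa\big(\mu(\phi(x)-\phi(y))\big)\big|\le C(1+\mu|x-y|)^{-2d-1}.$$

Summing over $\mu$ in Eq. (5) yields $\|\mathrm E\bar k(x,\cdot)\|_{L^2(B)}\le C\lambda^{d/2}$.

For each map, $|\nabla\phi|=1$ almost everywhere and the level sets in $B$ have bounded area. The coarea formula gives

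$$\|h(\phi(x)-\phi(\cdot))\|_{L^2(B)}\le C\|h\|_2\le b:=C\lambda^{d-1/2}.$$

Hence $\|\bar k(x,\cdot)-\mathrm E\bar k(x,\cdot)\|_{L^2(B)}$ has mean at most $b/\sqrt K$. By the bounded differences inequality, it exceeds $(1+t)b/\sqrt K$ with probability at most $e^{-t^2/2}$. Finally, $\bar k$ is $C\lambda^{d+1}$-Lipschitz, so a union bound over a $\lambda^{-d-1}$-net of $B$ completes the proof. □

### 3.3 Statistical performance

**Proposition 6** *For suitable $\lambda\le n$ and $C_1$, the test that rejects when $T>C_1\sqrt V/n$ is marginal. It has power at least $1-\alpha$ for every $(p,q)\in\mathcal P$ with*

$$\|p-q\|_2\ge C\Big[K^{-s/\gamma}+\Big(\frac{n^2K}{\log n}\Big)^{-\frac s{4s+2d-1}}+n^{-\frac{2s}{4s+d}}\Big].$$

*Proof* Let $\lambda$ be the largest power of two not exceeding

$$\min\Big\{(K/C_2)^{1/\gamma},\ (n^2K/\log n)^{1/(4s+2d-1)},\ n^{2/(4s+d)}\Big\},$$

where $C_2$ makes the failure probability in Proposition 3 at most $\alpha/3$. If $K<C_2$, take $\lambda=1$. The claim about power is then vacuous for large $C$, since $\|p-q\|_2\le1$.

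Condition on the maps. Put $m=(p+q)/2$ and $\Sigma^2=\iint\bar k(x,y)^2m(x)m(y)\,dx\,dy$. Schur's test gives $\Sigma^2\le M^2V$. Let $\Phi$ be a feature map of $\bar k$ and let $\delta=\int\Phi\,(p-q)$, so that $\|\delta\|^2=\bar D$. The operator $\int\Phi\otimes\Phi\,m$ has Hilbert–Schmidt norm $\Sigma$, and hence $\int\langle\Phi,\delta\rangle^2m\le\Sigma\bar D$. The Hoeffding decomposition of Eq. (1) now gives

$$\operatorname{Var}T\le C\big(\Sigma\bar D/n+\Sigma^2/n^2\big).$$

By Chebyshev's inequality, with probability at least $1-\alpha/3$,

$$|T-\bar D|\le\bar D/2+C\sqrt V/n.\tag{10}$$

Under Eq. (3), we have $\bar D\le\|h\|_\infty n^{-4}\le C\lambda^dn^{-4}\le C\sqrt V/n$, because $\lambda^{d/2}\le n$. So the test is marginal when $C_1$ is large.

Under the stated alternative, $\|f_\lambda\|_2\ge\|p-q\|_2-\lambda^{-s}$ exceeds any prescribed multiple of $\lambda^{-2s/2}=\lambda^{-s}$ once $C$ is large. By Proposition 3, $\bar D$ is then a large multiple of $\lambda^{-2s}$. By Lemma 5 and the choice of $\lambda$, we have $\sqrt V/n\le C\lambda^{-2s}$. These two events and Eq. (10) hold together with probability at least $1-\alpha$, and they force rejection. □

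**Remark 7** One can avoid computing $V$ by calibrating $T$ with permutations. The permuted statistic has mean zero and expected square at most $C\Sigma^2/n^2$ (Kim et al. 2022, proof of Theorem 4.1). Its critical value is therefore $\mathcal O(\sqrt V/n)$ with high probability, and the same power bound holds. This version has exact level under $p=q$, but we do not claim that it is marginal.

## 4 Lower bounds for regular maps

There are two obstructions: a difference may be missed by every map, or it may be seen too weakly to stand out from the noise. For $L\ge1$, both constructions use the window

$$g(y)=\chi(y)e^{-L|y|^2},$$

where $\chi$ is a fixed smooth radial cutoff with $0\le\chi\le1$, supported in the interior of $B$ and equal to one on $\{|y|\le1/2\}$. In both $L^1$ and $L^2$, the norm of a derivative of $g$ of order $j$ is at most $C_jL^j$ times the norm of $g$.

We start with a quantitative form of the principle of non-stationary phase.

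**Lemma 8** *Let a vector field $X$ and a function $S$ be holomorphic on the complex ball of radius 2 and real at real points. Suppose that on this ball*

$$\operatorname{div}X=0,\qquad|X|\le2,\qquad\operatorname{Re}(X\cdot\nabla S)\ge L.$$

*If $F\in C^1(B)$ satisfies $|F|\le1$ and $X\cdot\nabla F=0$, then $\big|\int ge^{iS}F\big|\le Ce^{-L/16}$.*

*Proof* Let $\Psi_\tau$, $0\le\tau\le1/8$, be the flow of $\dot\zeta=iX(\zeta)$. Put $G(\zeta)=\exp(-L\,\zeta\cdot\zeta+iS(\zeta))$ and

$$I(\tau)=\int\chi\,(G\circ\Psi_\tau)\,F .$$

The flow preserves $X$, so $\partial_\tau(G\circ\Psi_\tau)=iX\cdot\nabla(G\circ\Psi_\tau)$. Since $\operatorname{div}(FX)=0$, integration by parts gives

$$I'(\tau)=-i\int(X\cdot\nabla\chi)(G\circ\Psi_\tau)F .$$

For $y\in B$ and $\zeta=\Psi_\tau(y)$, we have $|\zeta-y|\le2\tau$ and $\operatorname{Im}S(\zeta)\ge L\tau$. Therefore

$$|G(\zeta)|\le\exp\big(-L|\operatorname{Re}\zeta|^2+4L\tau^2-L\tau\big)\le\exp\big(-L|\operatorname{Re}\zeta|^2-L\tau/2\big).$$

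This gives $|I(1/8)|\le Ce^{-L/16}$. For $y$ in the support of $\nabla\chi$ we have $|\operatorname{Re}\zeta|\ge1/4$, so also $|I'(\tau)|\le Ce^{-L/16}$. The bound on $I(0)$ follows. □

### 4.1 Differences missed by every map

Integration over level sets sees only oscillations normal to them, as is well known in tomography (Quinto 1993). We apply this to a wave packet. For curved level sets its width is chosen as in Knapp's example for Eq. (4).

**Proposition 9** *Let $K,L\ge1$ and $\lambda=C_3LK^{1/\gamma}$, for a suitable constant $C_3$. Given any random $K$-tuple of regular maps, or of projections, there is a smooth function $f$ supported in $B$ with*

$$\int f=0,\qquad\|f\|_1=2,\qquad W_1(f_+,f_-)\ge\frac1{2\lambda},\qquad\|f\|_{H^s}\le C\lambda^s\|f\|_2,$$

*such that, with probability at least $1-\alpha$,*

$$\max_i\|(\phi_i)_\#f\|_1\le Ce^{-L/32}.$$

*Proof* Let $\delta=c_0K^{-1/(d-1)}$ with $c_0\le1/2$ small. Take $w=\delta$ for regular maps and $w=1/2$ for projections. In each case $\lambda=L/(w\delta)$ has the stated form. For $|x_0|\le1/2$ and $e\in\mathcal S^{d-1}$, define

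$$f(x)=a\,g\Big(\frac{x-x_0}w\Big)\sin\big(\lambda e\cdot(x-x_0)\big),$$

with $a>0$ chosen so that $\|f\|_1=2$. Its integral is zero by symmetry.

Since $\lambda w\ge L/c_0$, one integration by parts shows that, for small $c_0$,

$$\int g^j\sin^2(\lambda w\,e\cdot y)\,dy\ge\frac14\int g^j,\qquad j=1,2.$$

The case $j=1$ gives $aw^d\le CL^{d/2}$. It also gives the Wasserstein bound, on testing against the 1-Lipschitz function $\lambda^{-1}\sin(\lambda e\cdot(x-x_0))$. The case $j=2$ and Leibniz's rule give the Sobolev bound for integer orders, and interpolation gives it for $s$.

Now fix a regular map $\phi$ with $\rho(x_0)>0$. Let $\nu$ be the direction of $\nabla\phi(x_0)$, and write $e=(e\cdot\nu)\nu+\vartheta\nu'$, where $\vartheta\ge0$ and $\nu'$ is a unit vector orthogonal to $\nu$. Suppose that

$$\vartheta\ge\delta+2A^2w/\rho(x_0).\tag{11}$$

Since $\vartheta\le1$, this implies $\rho(x_0)\ge2w$. The field

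$$X(y)=\frac{\big[(\partial_\nu\phi)\,\nu'-(\partial_{\nu'}\phi)\,\nu\big](x_0+wy)}{|\nabla\phi(x_0)|}$$

is divergence-free and tangent to the level sets of $y\mapsto\phi(x_0+wy)$. On the complex ball of radius 2 it satisfies $|X-\nu'|\le2A^2w/\rho(x_0)\le1$. With $S(y)=\lambda w\,e\cdot y$, we obtain $\operatorname{Re}(X\cdot\nabla S)\ge\lambda w\delta=L$.

Apply Lemma 8 with $F(y)=\zeta(\phi(x_0+wy))$, for any real $\zeta\in C^1(\mathbb R)$ with $|\zeta|\le1$, and take imaginary parts. The supremum over $\zeta$ gives

$$\|\phi_\#f\|_1\le Caw^de^{-L/16}\le Ce^{-L/32}.$$

For a projection $X$ is constant, so the second term in Eq. (11) can be dropped.

Finally, choose $x_0$ and $e$ uniformly and independently. Given $x_0$, we have $\Pr(\vartheta<t)\le Ct^{d-1}$. As $\int_B\rho^{1-d}\le A$, the required condition fails for a given map with probability at most $C\delta^{d-1}$, which is at most $\alpha/K$ for small $c_0$. A union bound and Fubini's theorem provide a deterministic choice of $(x_0,e)$. □

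### 4.2 Differences hidden by noise

Fix a small constant $c_2$, and let $c_2/n\le w\le1/2$ and $L=C_4\log n\ge2$. Choose $N\asymp w^{-d}$ points $x_j$ with $|x_j|\le1/2$, at mutual distances at least $2w$. Let $\psi_j$ be the function $g(y)\sin y_1$, where $y=(x-x_j)/w$, normalised in $L^2(dx)$.

The $\psi_j$ are orthonormal and have integral zero. For $f_\theta=\sum_j\theta_j\psi_j$, disjointness of the supports and interpolation give

$$\|f_\theta\|_\infty\le L^Cw^{-d/2}\|\theta\|_\infty,\qquad\|f_\theta\|_{H^s}\le L^Cw^{-s}|\theta|.\tag{12}$$

One map sees only about $1/w$ of these $N$ dimensions.

**Lemma 10** *If $C_4$ is large enough, then for every regular $\phi$ there is a subspace $E_\phi\subset\mathbb R^N$, of codimension at most $CL/w$, on which $\|\phi_\#f_\theta\|_1\le n^{-4}|\theta|$.*

*Proof* Call $j$ bad if $\rho(x_j)<4A^2w$. Since $\rho$ is 1-Lipschitz, the ball of radius $w$ about a bad $x_j$ contributes at least $cw$ to $\int_B\rho^{1-d}$. There are thus at most $C/w$ bad indices.

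For any other $j$, let $\nu$ be the direction of $\nabla\phi(x_j)$. Then $\operatorname{Re}\partial_\nu\phi\ge1/(2A)$ on the complex ball of radius $2w$ about $x_j$. For $|\omega|\ge4AL/w$, Lemma 8 applies with

$$X=\operatorname{sign}(\omega)\,\nu,\qquad S(y)=\omega\phi(x_j+wy)\pm y_1,\qquad F=1.$$

This gives the first of the two bounds below, and a single integration by parts along $\nu$ gives the second:

$$\Big|\int\psi_je^{i\omega\phi}\Big|\le L^C\min\Big\{e^{-L/16},\ \frac1{w|\omega|}\Big\}.$$

The set $\phi(B)$ lies in an interval of length $2A$, so we may expand $\phi_\#f_\theta$ in a Fourier series of period $4A$. Define $E_\phi$ by requiring that $\theta_j=0$ for bad $j$, and that the Fourier coefficients with $|\omega|<4AL/w$ vanish. These are at most $CL/w$ linear conditions. On $E_\phi$, Parseval's identity gives

$$\|\phi_\#f_\theta\|_1\le C\|\phi_\#f_\theta\|_2\le L^CN^{1/2}w^{-1/2}e^{-L/32}|\theta|.$$

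This is at most $n^{-4}|\theta|$ for large $C_4$. □

We now apply the second moment method of Ingster (1987) to the visible part of $\theta$ alone.

**Proposition 11** *If $\mathcal F$ is the class of regular maps, then*

$$\varepsilon^*_{n,K}(\mathcal F)\ge c(\log n)^{-C}\Big[(n^2K)^{-\frac s{4s+2d-1}}+n^{-\frac{2s}{4s+d}}\Big].$$

*Proof* Put

$$w=c_2\max\big\{(n^2K)^{-1/(4s+2d-1)},\ n^{-2/(4s+d)}\big\},\qquad\tau=w^{s+d/2}L^{-C_5}.$$

Let $q$ be the uniform density on $B$ and let $p_\theta=q+f_\theta$. By Eq. (12), we can choose $C_5\ge1$ so that $\|\theta\|_\infty\le2\tau L$ implies $|f_\theta|\le q/2$ and $\|f_\theta\|_{H^s}\le1$. In that case $(p_\theta,q)\in\mathcal P$.

Draw $\theta\sim\mathrm N(0,\tau^2I_N)$ independently of the maps. For $c_2$ small and $C_4$ large, the event

$$\mathcal G=\big\{\|\theta\|_\infty\le2\tau L,\ \ |\theta|\ge\tau\sqrt N/2\big\}$$

has probability at least $2/3$. On this event $\|p_\theta-q\|_2\ge cw^sL^{-C_5}$.

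Condition on the maps. Let $E=\bigcap_iE_{\phi_i}$ if $K\le n^2$. Otherwise let $E=\{0\}$, noting that the maximum defining $w$ is then attained by its second term. The codimension $m$ of $E$ is at most $N$, and when $K\le n^2$ it is also at most $CKL/w$. In both cases the choice of $w$ gives

$$n^2\tau^4m\le Cc_2^{4s+d}.\tag{13}$$

Write $\theta=\theta^0+\theta^1$ with $\theta^0\in E$ and $\theta^1\perp E$. The two parts are independent, and their coordinates have variance at most $\tau^2$. For large $C_4$, each satisfies $\|\theta^i\|_\infty\le\tau L$ with probability at least $0.999$.

Fix such a $\theta^0$. By Lemma 10, the pair $(p_{\theta^0},q)$ satisfies Eq. (3), so a marginal test rejects it with probability at most $\alpha$. Compare $p_{\theta^0}^{\otimes n}$ with the mixture of the laws $p_{\theta^0+\theta^1}^{\otimes n}$, where $\theta^1$ is conditioned on $\|\theta^1\|_\infty\le\tau L$. Let $\Gamma$ be the matrix of the bilinear form $\int f_\theta f_{\theta'}/p_{\theta^0}$ on $E^\perp$, so that $\|\Gamma\|\le2|B|$. The chi-squared divergence of the mixture satisfies

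$$1+\chi^2\le0.999^{-2}\,\mathrm E\exp\big(n\langle\theta^1,\Gamma\tilde\theta^1\rangle\big)=0.999^{-2}\det(I-n^2\tau^4\Gamma^2)^{-1/2},$$

where $\theta^1,\tilde\theta^1$ are independent unconditioned copies. By Eq. (13), this is at most $1.01$ for small $c_2$. The two rejection probabilities therefore differ by at most $0.05$.

Averaging over $\theta^0$ and the maps gives

$$\mathrm E\big[\mathbf 1_{\mathcal G}\cdot\text{power at }(p_\theta,q)\big]\le\alpha+0.052\le1/3.$$

Hence some $\theta\in\mathcal G$ has power at most $1/2<1-\alpha$. □

## 5 Comparing distances and projections

We can now state the main results. The first makes no smoothness assumption and involves no choice of test.

**Theorem 12** *Let $0<\varepsilon\le1$. Take $\gamma=d-1$ for projections, and $\gamma=(d-1)/2$ for distances and regular maps.*

*(a) Let $P,Q$ be any distributions on $B$ with $W_1(P,Q)\ge\varepsilon$. Draw $K\ge C\varepsilon^{-\gamma}$ independent random projections or random distances. With probability at least $1-\alpha$,*

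$$\frac1K\sum_{i=1}^KW_1\big((\phi_i)_\#P,(\phi_i)_\#Q\big)\ge c\,\varepsilon^{d+3}.$$

*(b) For any random $K$-tuple of projections, or of regular maps, there are distributions $P,Q$ on $B$ with $W_1(P,Q)\ge\varepsilon$ such that, with probability at least $1-\alpha$,*

$$\max_i\|(\phi_i)_\#(P-Q)\|_1\le C\exp\big(-c\,\varepsilon^{-1}K^{-1/\gamma}\big).$$

*Proof* For (a), take a power of two $\lambda\in[C'/\varepsilon,2C'/\varepsilon]$ with $C'$ large. If $F$ is 1-Lipschitz and $F(0)=0$, then $\|F-\varphi_\lambda*F\|_\infty\le C/\lambda$. Together with Eq. (7), this gives

$$\int F\,d(P-Q)\le C\|f_\lambda\|_2+C/\lambda.$$

Hence $\|f_\lambda\|_2\ge c\varepsilon$. Proposition 3, used with $s=2$, shows that $\bar D\ge c\varepsilon^2$ with probability at least $1-\alpha$.

Let $R$ be the difference of the distribution functions of $\phi_\#P$ and $\phi_\#Q$. By Eq. (6) and $|R|\le1$,

$$D(\phi)\le C\lambda^{d+1}\int R^2\le C\lambda^{d+1}\int|R|=C\lambda^{d+1}W_1(\phi_\#P,\phi_\#Q).$$

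Averaging over the maps proves (a).

For (b), use Proposition 9 with $L=(2C_3\varepsilon K^{1/\gamma})^{-1}$, and let $P,Q$ have densities $f_+,f_-$. If $L<1$, the claim is trivial for large $C$. □

Thus $C\varepsilon^{-\gamma}$ maps retain a discrepancy that is polynomial in $\varepsilon$. With $o\big((\varepsilon\log(1/\varepsilon))^{-\gamma}\big)$ maps, the discrepancy can be smaller than every power of $\varepsilon$.

**Theorem 13** *For all $d\ge2$, $s>0$, $n\ge2$ and $K\ge1$, the following hold up to factors bounded by $C(\log n)^C$:*

$$\varepsilon^*_{n,K}(\text{projections})\asymp K^{-\frac s{d-1}}+n^{-\frac{2s}{4s+d}},$$

$$\varepsilon^*_{n,K}(\text{distances})\asymp\varepsilon^*_{n,K}(\text{regular maps})\asymp K^{-\frac{2s}{d-1}}+(n^2K)^{-\frac s{4s+2d-1}}+n^{-\frac{2s}{4s+d}}.$$

*These rates are attained by the statistic of Algorithm 1.*

*Proof* Proposition 6 gives the upper bounds. For projections the middle term can be omitted, since $(n^2K)^{-s/(4s+2d-1)}$ is a weighted geometric mean of $K^{-s/(d-1)}$ and $n^{-2s/(4s+d)}$.

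Proposition 11 gives the lower bounds, apart from the term $K^{-s/\gamma}$. This term is dominated by $n^{-2s/(4s+d)}$ when $K>n^2$, so assume $K\le n^2$. Take $f$ from Proposition 9, with $L$ a large multiple of $\log n$. Rescale it so that $\|f\|_2=c\lambda^{-s}$. For small $c$ this does not increase $\|f\|_1$, and the densities

$$p=\big(1-\tfrac12\|f\|_1\big)\frac{\mathbf 1_B}{|B|}+f_+,\qquad q=\big(1-\tfrac12\|f\|_1\big)\frac{\mathbf 1_B}{|B|}+f_-$$

form a pair in $\mathcal P$. They satisfy Eq. (3) with probability at least $1-\alpha$ over the maps. Every marginal test therefore has power at most $2\alpha<1-\alpha$, although

$$\|p-q\|_2\ge c(K^{1/\gamma}\log n)^{-s}.\qquad\square$$

Comparing exponents leads directly to

**Corollary 14** *No bounded number of regular maps gives a marginal test with a polynomial separation rate. If $K\asymp n^b$, then either family attains the minimax rate $n^{-2s/(4s+d)}$, up to logarithms, exactly when $b\ge2(d-1)/(4s+d)$. For every smaller $b>0$, distances beat projections by a power of $n$.*

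For example, take $d=3$, $s=1$ and $K\asymp n^{1/4}$. Up to logarithms, projections give the rate $n^{-1/8}$ and distances give $n^{-1/4}$, while the unrestricted rate is $n^{-2/7}$.

## 6 Discussion

A distance and a projection cost the same to compute. Nevertheless, the number of distances needed to reveal every difference of a given size is the square root of the number of projections, and more elaborate regular maps bring no further gain. The centres must be random for this to hold. For any fixed set of far fewer than $w^{1-d}/\log n$ centres, Lemma 10 produces a difference at scale $w$ that all of them miss.

The results concern worst-case alternatives in fixed dimension, and the constants depend on $d$. They do not contradict the small-sample experiments of Bodenham and Kawahara (2023), in which projections did better against mean shifts. Those experiments also used observations as centres and combined $p$-values, whereas Algorithm 1 uses Gaussian centres and averages the statistics.

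The lower bound of Theorem 13 is for marginal tests with maps chosen independently of the data. Some regularity of the maps is necessary, because a single discontinuous map can encode a multivariate histogram. It remains open to determine the exact logarithmic factors, and to find the corresponding rates when the maps are learned from the data.
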